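# Limits of Linear and Semidefinite Relaxations for Robust Contaminant Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the attack weights and the populations in a water network each vary by a proportion $\varepsilon$, subject to constant sums. The worst-case exposure of a sensor placement is then a bilinear program, which McCormick's inequalities bound within a factor $1+\varepsilon^2$. We ask how far this factor can be improved by relaxations whose constraints may depend on the network and the data, but not on the placement. For every fixed $\varepsilon\in(0,1)$, we prove that a linear relaxation that improves it by a constant needs $\exp(n^{\Omega(1)})$ inequalities, in the worst case over networks with $n$ attack nodes and $n$ population nodes. This follows from a general theorem: after its variables are replicated, any quadratic program over a polytope passes its McCormick gap on to all smaller linear relaxations than that. Semidefinite relaxations are stronger, but only in the coefficient of $\varepsilon^2$. For fixed $\varepsilon$, polynomial size achieves $1+\frac58\varepsilon^2$, while any fixed factor below $1+\varepsilon^2/(8+3\varepsilon^2)$ needs size $\exp(\Omega(n))$. The lower bounds use no complexity assumption.

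## 1 Introduction

A robust optimization model is usually solved by dualizing its inner maximization. If that maximization is a linear program (LP), the result is one mixed-integer linear program (MILP). If the uncertain parameters multiply one another, the inner problem must first be relaxed, and the accuracy of the model depends on the relaxation.

Carr et al. [8] met this situation when placing contaminant sensors in water networks. Their objective multiplies an uncertain attack weight by an uncertain population. Each parameter lies within a proportion $\varepsilon$ of a central value, and each of the two families has a known sum. They proved the inner problem NP-hard for $\varepsilon$ close to 1, and they used McCormick's bounds [18] to obtain an LP with a stated guarantee of $1+\varepsilon^2$. That LP makes little use of the constant sums. One might expect to do better by multiplying those equations by variables, adding cuts, or introducing new variables.

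In this paper we show that no LP of manageable size does better in the worst case. We fix $\varepsilon\in(0,1)$ and $\eta>0$, consider relaxations in which the placement enters only through the objective, and obtain three results.

- **Linear relaxations.** With uniform central values on $n$ attack nodes and $n$ population nodes, a guarantee of $1+\varepsilon^2-\eta$ needs $\exp(n^{\Omega(1)})$ inequalities. If the central values may lie off the midpoints of their intervals, the exact threshold is $1/(1-\varepsilon^2)$. Both are cases of a replication theorem for arbitrary quadratic objectives over polytopes (Theorem 1).
- **A semidefinite lower bound.** With uniform central values, and for infinitely many $n$, a guarantee of $1+\varepsilon^2/(8+3\varepsilon^2)-\eta$ needs a semidefinite program (SDP) of size $\exp(\Omega(n))$ (Theorem 2).
- **A semidefinite upper bound.** For proportional intervals around any central values, an SDP of size $n^{O(\varepsilon^{-4})}$ guarantees $1+\frac58\varepsilon^2$ (Theorem 3).

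The gap of the McCormick relaxation itself has been studied in detail; see Boland et al. [4]. Lower bounds against all LPs begin with Yannakakis [22]. For constraint satisfaction problems, Chan et al. [9] and Kothari, Meka and Raghavendra [17] derive them from Sherali–Adams gaps. Ghosh and Tulsiani [13] derive them from gaps of the basic LP, which is the closest analogue of Theorem 1 that we know. These arguments hide a small hard instance among many unused variables. That device fails under constant sums, because the unused nodes can absorb all the decrease while every used node takes its upper bound.

Braun, Pokutta and Roy [5] treat balanced separators, but with nonuniform demands. Brown-Cohen and Raghavendra [7] avoid unused variables for predicates that support pairwise uniform distributions, which excludes nontrivial constraints on two variables. Recently, Kothari and Lin [16] and Pelleriti and Pokutta [20] obtained nearly exponential and exponential bounds that hold for SDPs as well as LPs. We use [20] for Theorem 2. By Theorem 3, no bound that also holds for SDPs can reach $1+\varepsilon^2$.

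Section 2 defines the models. Section 3 treats linear relaxations and Section 4 treats semidefinite ones. Section 5 discusses the scope of the results.

## 2 Motivation for the Relaxation Model

Let $A$ index the attack nodes and $P$ the population nodes. A junction with both roles receives two indices. A placement determines a matrix $x\in\{0,1\}^{A\times P}$, in which $x_{ij}=1$ when some path from $i$ to $j$ meets no sensor. As in [8], for $0\le L\le\hat c\le U$ put
$$\mathcal B(\hat c,L,U)=\Big\{c: L\le c\le U,\ \sum_k c_k=\sum_k\hat c_k\Big\},\qquad \mathcal P(\hat c,\varepsilon)=\mathcal B(\hat c,(1-\varepsilon)\hat c,(1+\varepsilon)\hat c).$$
A *scenario* is a pair $(\alpha,\delta)$ of attack weights and populations, each taken from such a set. The worst-case exposure is
$$\operatorname{opt}(x)=\max_{\alpha,\delta}\ \alpha^{\mathsf T}x\,\delta .$$
Ratios do not depend on scale, so we do not require the attack weights to sum to 1.

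We use the standard model of a relaxation [6, 9]. A *linear relaxation* consists of

1. a polyhedron $Q$;
2. a point of $Q$ for each scenario; and
3. for each objective, an affine function on $Q$ that takes the true objective value at each of these points.

Its *bound* for an objective is the supremum of that function over $Q$. Its *size* is the number of inequalities defining $Q$; variables and equations are not counted. In a *semidefinite relaxation*, $Q$ is defined by equations and a linear matrix inequality, and the size is the order of the matrix. A relaxation has *guarantee* $\varrho$ if its bound is at most $\varrho\operatorname{opt}(x)$ for every $x$.

The usual case has a variable $w_{ij}$ for each product $\alpha_i\delta_j$, and objective $\sum x_{ij}w_{ij}$. Since $x$ does not appear in the constraints, it appears linearly in the dual. This is what yields a single MILP.

All matrices $x$ of order $n$ arise in one network. Take a junction $(i,j)$ for each pair. Join attack node $i$ to the junctions $(i,\cdot)$ by a binary out-tree, and join the junctions $(\cdot,j)$ to population node $j$ by a binary in-tree. Give the added junctions zero weight and zero population. This network is acyclic, has degree at most three, and has $O(n^2)$ junctions. Placing sensors at the junctions $(i,j)$ with $x_{ij}=0$ produces $x$.

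In each hard family below, all matrices have the same number of ones. Our lower bounds therefore apply even to a relaxation designed for one network, one set of data and one sensor budget.

## 3 Linear Relaxations

We work in a more general setting. Let $\mathcal U$ be a nonempty polytope inside a given box $[L,U]$. Let $C$ be a real matrix, and put $\operatorname{opt}(C)=\max_{\xi\in\mathcal U}\xi^{\mathsf T}C\xi$. The sensor problem has $\xi=(\alpha,\delta)$, with $x$ as the only nonzero block of $C$.

### 3.1 The McCormick Bound

The McCormick relaxation has variables $\xi\in\mathcal U$ and $w_{ij}$, with the four inequalities obtained by multiplying a bound on $\xi_i$ by a bound on $\xi_j$. Write $\xi_i=L_i+p_i(U_i-L_i)$ with $p_i\in[0,1]$. These inequalities say that
$$w_{ij}=\xi_i\xi_j+(o_{ij}-p_ip_j)(U_i-L_i)(U_j-L_j),\qquad \max(0,p_i+p_j-1)\le o_{ij}\le\min(p_i,p_j)\tag{1}$$
for some $o_{ij}$. Let $\operatorname{mc}(C)$ be the maximum of $\sum C_{ij}w_{ij}$. The following estimates are elementary, and the first is the guarantee stated in [8].

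**Lemma 1** *(i) For proportional intervals, $\operatorname{mc}(x)\le(1+\varepsilon^2)\operatorname{opt}(x)$. (ii) If every interval satisfies $(1-\varepsilon)U_i\le(1+\varepsilon)L_i$, then $\operatorname{mc}(x)\le\operatorname{opt}(x)/(1-\varepsilon^2)$.*

*Proof* The number $\min(p_i,p_j)-p_ip_j$ is the smaller of $p_i(1-p_j)$ and $p_j(1-p_i)$, so it is at most their geometric mean. Hence $w_{ij}\le\xi_i\xi_j+\sqrt{v_iv_j}$, where $v_i=(U_i-\xi_i)(\xi_i-L_i)$.

In case (i), $v_i\le\varepsilon^2\hat\xi_i^2$, and $\hat\alpha^{\mathsf T}x\hat\delta\le\operatorname{opt}(x)$. In case (ii), the identity
$$(U_i-L_i)^2\xi_i^2-4U_iL_iv_i=\big((U_i+L_i)\xi_i-2U_iL_i\big)^2$$
gives $v_i\le\xi_i^2\varepsilon^2/(1-\varepsilon^2)$. Thus $w_{ij}\le\xi_i\xi_j/(1-\varepsilon^2)$. □

The inequalities must be imposed term by term. The LP displayed in [8, §5.3] sums them into two constraints, which is weaker. For unit central values and $x=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, we have $\operatorname{opt}(x)=4-(1-\varepsilon)^2$. At $\alpha=\delta=(1+\varepsilon,1-\varepsilon)$ the summed LP has value $\operatorname{opt}(x)+4\varepsilon^2$, which exceeds $(1+\varepsilon^2)\operatorname{opt}(x)$.

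### 3.2 A Sparse Labeling Problem

Fix an integer $q\ge2$ and $\eta\in(0,1)$. Constants may depend on both, and $N$ is sufficiently large. A triple $(u,v,s)\in[N]^2\times\mathbb Z_q$ is an edge $uv$ that asks labels $z\in\mathbb Z_q^N$ to satisfy $z_v=z_u+s$. We construct triples that behave randomly as a whole, but appear nearly satisfiable on small sets of vertices. A bar over a real function denotes its mean.

**Lemma 2** *There is a nonempty set $E$ of triples whose graph $H$ is simple, has bounded degree and has girth $\Omega(\log N)$, such that all $\varphi,\psi:[N]\times\mathbb Z_q\to[-1,1]$ satisfy*
$$\Big|\frac1{q|E|}\sum_{(u,v,s)\in E}\ \sum_{t\in\mathbb Z_q}\varphi(u,t)\psi(v,t+s)-\bar\varphi\,\bar\psi\Big|\le\eta. \tag{2}$$

*Proof* Draw $dN$ independent uniform triples, where $d=\lceil16q/\eta^2\rceil$. For fixed $\pm1$-valued $\varphi$ and $\psi$, Hoeffding's inequality bounds the probability of an error above $\eta/2$ by $2e^{-2qN}$. There are $4^{qN}$ such pairs. With probability $1-o(1)$, the error is therefore at most $\eta/2$ for all of them, and by bilinearity for all $\varphi,\psi$.

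Delete each triple that has an endpoint of degree above a constant $\Delta$. By Markov's inequality the expected fraction deleted is at most $(4d+4)/\Delta$. Also delete the triples on cycles of length at most $\ln N/(2\ln 2d)$, counting loops and parallel pairs. The expected number of $k$-cycles is at most $(2d)^k$, so this removes $o(N)$ triples in expectation.

For large $\Delta$, with probability at least $1/2$ we delete at most a fraction $\eta/4$ of the triples. This changes each average by at most $\eta/2$. □

Choose a constant $\gamma_0>0$ so that $\ell=\lfloor\gamma_0\ln N\rfloor$ is less than half the girth and $\Delta^{\ell+1}\le\sqrt N$. Call two distinct vertices *near* if their distance in $H$ is at most $\ell$. Each vertex is near at most $\sqrt N$ others.

The next lemma is a variant of the Sherali–Adams solutions of Charikar, Makarychev and Makarychev [10], who also round a locally positive kernel that decays with distance. We need the additional property (c), so we give a proof. It uses the non-backtracking walk identity behind the Ihara–Bass formula [2].

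**Lemma 3** *There is a constant $\gamma\in(0,1/20]$ such that, with $r=\lfloor N^\gamma/2\rfloor$, there are distributions $\mu_S$ on $\mathbb Z_q^S$, for all $S\subseteq[N]$ with $|S|\le2r$, having these properties.*

*(a) If $T\subseteq S$, then $\mu_T$ is the marginal of $\mu_S$.*

*(b) Each triple of $E$ is satisfied with probability at least $1-\eta$.*

*(c) If $v\in S$ is near no vertex of $S$, then $z_v$ is uniform and independent of the other labels.*

*Proof* Let $\omega=e^{2\pi\mathrm i/q}$, and let $\rho\in(0,1)$ be a constant chosen below. Give a triple $(u,v,s)$ weight $\omega^s$ from $u$ to $v$, and weight $\omega^{-s}$ in reverse. The weight of a walk is the product of the weights of its steps. By the girth condition, a non-backtracking walk of length at most $\ell$ is determined by its endpoints.

Define a Hermitian matrix $\Gamma$ with unit diagonal. If $u,v$ are near, $\Gamma_{uv}$ is $\rho^{\operatorname{dist}(u,v)}$ times the weight of the shortest path from $u$ to $v$. All other entries are zero. We claim that $\Gamma_{S\times S}\succeq-o(1)I$, uniformly over $|S|\le 2r$.

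Let $H'$ consist of $S$ and the shortest paths between near vertices of $S$. It has $n'\le N^{2\gamma}\ell$ vertices. For $\gamma$ small enough, $(n')^{2/\ell}\le\rho^{-1/2}$. Let $A_k(u,v)$ be the total weight of the non-backtracking walks of length $k$ from $u$ to $v$ in $H'$.

Such a walk from $u$ is determined by its positions at the multiples of $\ell$ and at time $k$. For $k>\ell$, there are thus at most $(n')^{2k/\ell}\le\rho^{-k/2}$ of them. Since $A_k$ is Hermitian, $\|A_k\|\le\rho^{-k/2}$. So $Z(\lambda)=\sum_{k\ge0}\lambda^kA_k$ converges uniformly on $[0,\rho]$.

Let $D$ be the degree matrix of $H'$. Separating the walks that backtrack after their first step gives $A_1^2=A_2+D$, and $A_1A_k=A_{k+1}+(D-I)A_{k-1}$ for $k\ge2$. Therefore
$$\big(I-\lambda A_1+\lambda^2(D-I)\big)Z(\lambda)=(1-\lambda^2)I .$$
The Hermitian matrix $Z(\lambda)$ is thus nonsingular throughout $[0,\rho]$. Since $Z(0)=I$, continuity gives $Z(\rho)\succ0$. On $S\times S$, the terms with $k\le\ell$ sum to $\Gamma$. The other terms have total norm at most $\sum_{k>\ell}\rho^{k/2}=o(1)$. This proves the claim.

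It follows that $\Gamma'=\rho\Gamma+(1-\rho)I$ is positive definite on $S\times S$. Let $(g_v)_{v\in S}$ be a circularly symmetric complex Gaussian vector with $\mathbb E[\overline{g_u}\,g_v]=\Gamma'_{uv}$. Let $\mu_S$ be the law of the labels $z_v=\lfloor q\arg(g_v)/2\pi\rfloor$.

Property (a) holds because $\Gamma'$ does not depend on $S$. Property (c) holds because uncorrelated coordinates of this vector are independent. For a triple $(u,v,s)$, the standard complex Gaussians $g_u$ and $\omega^{-s}g_v$ have correlation $\rho^2$. They fall in the same sector with probability tending to 1 as $\rho\to1$, so a suitable $\rho=\rho(q,\eta)$ gives (b). □

### 3.3 A Separating Functional

An LP can be tailored to one instance, so we hide ours with a permutation $\pi$ of $[N]$ and shifts $\sigma\in\mathbb Z_q^N$. This introduces no unused variables.

For $a\in\mathbb Z_q^N$, let $|a|$ be the size of its support. Put $\chi_a(y)=\omega^{a\cdot y}$ and $\hat h(a)=\mathbb E[h\chi_{-a}]$. Let $\mu^\pi$ denote the local distributions of the labels $(z_{\pi(u)})_u$. Define
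$$M_\pi(a)=\begin{cases}\mathbb E_{\mu^\pi}\chi_a&\text{if }|a|\le2r,\\0&\text{otherwise,}\end{cases}\qquad\qquad \Phi_\pi=\sum_aM_\pi(a)\chi_{-a}.$$
The function $\Phi_\pi$ is real. For uniform $y$, Fourier expansion gives
$$\mathbb E_y[\Phi_\pi(y)h(y)]=\mathbb E_{\mu^\pi}h\qquad\text{if $h$ depends on at most $2r$ coordinates.}\tag{3}$$

We use the general hypercontractivity theorem [19, Ch. 10]. For functions on $\mathbb Z_q^N$ and $r>2$, it gives $\|T_\vartheta h\|_2\le\|h\|_{r/(r-1)}$ at $\vartheta=(qr)^{-1/2}$, where $T_\vartheta$ multiplies $\hat h(a)$ by $\vartheta^{|a|}$. For $h$ with values in $[0,1]$, it follows that
$$\sum_{|a|=k}|\hat h(a)|^2\le(qr)^k\,\bar h^{\,2-2/r}.\tag{4}$$

The next lemma is the main step. Its proof combines the dense restrictions used in communication lifting [14, 15, 17] with the way (4) is used for Boolean hidden matching [12].

**Lemma 4** *Let $\pi,\sigma,y$ be independent and uniform. For all functions $F(\pi,\sigma)$ and $R(y)$ with values in $[0,1]$,*
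$$\mathbb E\big[F(\pi,\sigma)\,R(y)\,\Phi_\pi(y+\sigma)\big]\ge-2e^{-r/2}.$$

*Proof* Put
$$\Psi(\pi,\sigma)=\mathbb E_y[R(y)\Phi_\pi(y+\sigma)]=\sum_aM_\pi(a)\hat R(a)\chi_{-a}(\sigma).$$
Parseval's identity gives $\mathbb E\Psi^2\le1$. Let $B$ be the event $\Psi<-3e^{-r}$. If $\Pr B<e^{-r}$, then Cauchy–Schwarz gives $\mathbb E[F\Psi]\ge-3e^{-r}-e^{-r/2}$, which suffices. We assume $\Pr B\ge e^{-r}$ and derive a contradiction.

*Step 1: a dense restriction.* A restriction fixes the values $(\pi(u),\sigma_u)$ for all $u$ in some set $I$. Choose one that maximizes $e^{-|I|}b$, where $b$ is the conditional probability of $B$. Comparison with the empty restriction gives $|I|\le r$ and $b\ge e^{-r}$.

We use the subscript 0 for conditioning on this restriction, and the subscript 1 for conditioning on both the restriction and $B$. Let $T$ be disjoint from $I$. By maximality and Bayes' rule, every event determined by the coordinates in $T$ satisfies $\Pr_1\le e^{|T|}\Pr_0$.

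*Step 2: few sets are clustered.* Suppose $|T|=k\le2r$. Let $\mathcal E_T$ be the event that every vertex of $\pi(T)$ is near a vertex of $\pi(T\cup I)$.

If $\mathcal E_T$ occurs, there is $J\subseteq T$ with $|J|\le k/2$ such that every vertex of $\pi(T\setminus J)$ is near a vertex of $\pi(J\cup I)$. To find it, take a spanning forest of the nearness graph on $\pi(T)$, and choose the smaller color class of each tree that has an edge.

Fix $J$ and expose $\pi$ on $J$ first. Each later image is near $\pi(J\cup I)$ with conditional probability at most $2r\sqrt N/(N-3r)\le4r/\sqrt N$. Summing over $J$ gives $\Pr_0\mathcal E_T\le(16r/\sqrt N)^{k/2}$. Since $r\le N^{1/20}$, Step 1 yields
$$\Pr\nolimits_0\mathcal E_T\le\beta^k\quad\text{and}\quad\Pr\nolimits_1\mathcal E_T\le\beta^k,\qquad\text{where }\beta=N^{-1/5}.\tag{5}$$

For each $a$, let $T(a)$ be the part of its support outside $I$. Write $\Psi=\Psi_{\rm lo}+\Psi_{\rm hi}$, where $\Psi_{\rm lo}$ contains the terms with $|T(a)|\le r$.

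*Step 3: the high terms.* By Lemma 3(c), $M_\pi(a)=0$ unless $\mathcal E_{T(a)}$ occurs. For a nonnegative integrand, removing the conditioning on $B$ costs a factor at most $e^r$, and making $\sigma_I$ uniform costs at most $q^r$. Parseval's identity and (5) then give
$$\mathbb E_1|\Psi_{\rm hi}|^2\le(eq)^r\sum_{|T(a)|>r}|\hat R(a)|^2\,\mathbb E_0|M_\pi(a)|^2\le(eq\beta)^r\le e^{-2r}.$$

*Step 4: the low terms.* For $v\in\mathbb Z_q^I$, let $R_v$ be $R$ with $y_I$ fixed to $v$. Since $|I|\le r$, no low term is affected by the cutoff at $2r$. Summing over the coordinates of $a$ in $I$ gives
$$\Psi_{\rm lo}=\sum_v\sum_{|a|\le r}\lambda_\pi(v,a)\hat R_v(a)\chi_{-a}(\sigma),\qquad \lambda_\pi(v,a)=\mathbb E_{z\sim\mu^\pi}\big[\mathbf 1\{z_I=v+\sigma_I\}\chi_a(z)\big],$$
where $a$ is now supported outside $I$. The numbers $p_v=\lambda_\pi(v,0)$ form a probability distribution that depends only on the restriction. By Lemma 3(c),
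$$|\lambda_\pi(v,a)|\le p_v\,\mathbf 1\{\mathcal E_{T(a)}\}.$$

Let $b_\pi=\Pr_0[B\mid\pi]$. Under $\Pr_1$ and given $\pi$, the coordinates of $\sigma$ outside $I$ have a density $h_\pi$ with respect to the uniform distribution. This density is an indicator divided by $b_\pi$, and $\mathbb E_1[\chi_{-a}(\sigma)\mid\pi]=\hat h_\pi(a)$. We have $\mathbb E_1b_\pi^{-1}\le1/b\le e^r$. So (4) and Jensen's inequality give
$$\mathbb E_1\sum_{|a|=k}|\hat h_\pi(a)|^2\le(qr)^k\,\mathbb E_1b_\pi^{-2/r}\le e^2(qr)^k .$$
By Cauchy–Schwarz, (5), and (4) applied to $R_v$,
$$\mathbb E_1\sum_{|a|=k}\mathbf 1\{\mathcal E_{T(a)}\}\,|\hat R_v(a)|\,|\hat h_\pi(a)|\le e\,\big(qr\sqrt\beta\big)^k\,\bar R_v^{\,1-1/r}.$$
Since $qr\sqrt\beta\le qN^{-1/20}$, these bounds sum over $k\ge1$ to at most $e^{-1}\bar R_v^{1-1/r}$. Therefore
$$\mathbb E_1\Psi_{\rm lo}\ge\sum_vp_v\big(\bar R_v-e^{-1}\bar R_v^{\,1-1/r}\big)\ge-e^{-r}.$$
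The last step holds because each bracket is nonnegative if $\bar R_v\ge e^{-r}$, and is at least $-e^{-r}$ otherwise.

Steps 3 and 4 give $\mathbb E_1\Psi\ge-2e^{-r}$. This contradicts the definition of $B$. □

### 3.4 Replication

Replace each variable $\xi_i$ by $n$ copies. Let $\mathcal U^{(n)}$ be the set of vectors in which every copy of $\xi_i$ lies in $[L_i,U_i]$ and the vector of averages lies in $\mathcal U$. For the sensor problem, this copies every node and keeps a single constant sum on each side, so the result is again an instance of the model in [8].

A *replica of $C$ of weight $m$* is a block matrix with blocks $C_{ij}G_{ij}$, where each $G_{ij}$ is a 0-1 matrix of order $n$ with exactly $m$ ones.

**Theorem 1** *Fix $L$, $U$, $\mathcal U$, $C$ and $\eta>0$. There is $c>0$ such that for all sufficiently large $n$ there is a family of replicas of $C$, of a common weight $m\ge1$, with these properties.*

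*(a) Every member has optimum at most $m(\operatorname{opt}(C)+\eta)$ over $\mathcal U^{(n)}$.*

*(b) Every linear relaxation for this family of size at most $\exp(n^c)$ has bound greater than $m(\operatorname{mc}(C)-\eta)$ on some member.*

*Proof* Let $W_i=\max(|L_i|,|U_i|)$. After scaling $C$ and $\eta$, we may assume that $\sum|C_{ij}|W_iW_j\le1$. It suffices to prove the theorem with $4\eta$ in place of $\eta$, for $\eta<1$.

*A McCormick optimum on a circle.* Take an optimal McCormick solution $(\xi^*,w)$, with $p_i$ as in (1). On the circle $\mathbb R/\mathbb Z$, let $\xi_i(\theta)$ equal $U_i$ on the arc of length $p_i$ centered at 0, and $L_i$ elsewhere. Two such arcs overlap in length $\min(p_i,p_j)$. After one is turned by $1/2$, they overlap in length $\max(0,p_i+p_j-1)$.

Put $\tau_{ij}=0$ if $C_{ij}\ge0$, and $\tau_{ij}=1/2$ otherwise. By (1),
$$\operatorname{mc}(C)=\sum_{i,j}C_{ij}\int_0^1\xi_i(\theta)\,\xi_j(\theta+\tau_{ij})\,d\theta .$$
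In particular $|\operatorname{mc}(C)|\le1$. For even $q$ and $t\in\mathbb Z_q$, let $\xi_i^t$ be the mean of $\xi_i(\theta)$ over $[t/q,(t+1)/q)$. These numbers lie in $[L_i,U_i]$ and average to $\xi_i^*$. For $k\in\mathbb Z_q$, define
$$\kappa(k)=\frac1q\sum_{t}\sum_{i,j}C_{ij}\,\xi_i^t\,\xi_j^{\,t+q\tau_{ij}+k}\in[-1,1].$$
The step functions converge in $L^2$ as $q$ grows, so we can fix an even $q$ with $\kappa(0)\ge\operatorname{mc}(C)-\eta$.

*The family.* Apply Lemmas 2–4 with $N=\lfloor n/q\rfloor$. Name $qN$ of the copies of each variable by the pairs $(u,t)\in[N]\times\mathbb Z_q$. For each $(\pi,\sigma)$, let $G_{ij}$ have a one in position $((u,t),(v,t'))$ exactly when, for some $s$,
$$(\pi(u),\pi(v),s)\in E\qquad\text{and}\qquad t'+\sigma_v=t+\sigma_u+s+q\tau_{ij}.$$
This defines a replica of weight $m=q|E|$.

*Part (a).* Up to permutations of rows and columns, each $G_{ij}$ is the matrix of the sum in (2). Take a point of $\mathcal U^{(n)}$ with averages $\bar\xi\in\mathcal U$. Omitting the fewer than $q$ unnamed copies changes each average by $O(1/n)$. By (2), the objective divided by $m$ is at most $\bar\xi^{\mathsf T}C\bar\xi+\eta+O(1/n)$.

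*Part (b).* For $y\in\mathbb Z_q^N$, give copy $(u,t)$ of variable $i$ the value $\xi_i^{\,t-y_u}$, and give the unnamed copies the value $\xi_i^*$. The averages are exactly $\xi^*$, so this is a scenario. Its value on the replica $(\pi,\sigma)$ is $m\,V_\pi(y+\sigma)$, where
$$V_\pi(z)=\frac1{|E|}\sum_{(\pi(u),\pi(v),s)\in E}\kappa(z_u+s-z_v).$$
By (3) and Lemma 3(b),
$$\mathbb E\,\Phi_\pi=1,\qquad \mathbb E[\Phi_\pi V_\pi]\ge\kappa(0)-2\eta\ge\operatorname{mc}(C)-3\eta. \tag{6}$$

Suppose that a relaxation with $K$ inequalities has bound at most $m(\operatorname{mc}(C)-4\eta)$ on every member. By LP duality, this number minus the objective equals, on $Q$, a nonnegative constant plus a nonnegative combination of the $K$ slacks. Evaluate at the points of our scenarios. This writes the matrix
$$\operatorname{mc}(C)-4\eta-V_\pi(y+\sigma),$$
with rows $(\pi,\sigma)$ and columns $y$, as a sum of $K+1$ nonnegative matrices of rank at most one.

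The entries of the sum are at most 2. Each summand therefore has the form $2F(\pi,\sigma)R(y)$, with $F$ and $R$ taking values in $[0,1]$. Multiply by $\Phi_\pi(y+\sigma)$ and take expectations. From (6) and Lemma 4,
$$-\eta\ge-4(K+1)e^{-r/2}.$$
Thus $K+1\ge\eta e^{r/2}/4$, and $c=\gamma/2$ suffices. □

**Corollary 1** *Fix $\varepsilon\in(0,1)$ and $\eta>0$. There is $c>0$ such that the following hold for all sufficiently large $n$, with $n$ attack nodes, $n$ population nodes, and every interval equal to $[1-\varepsilon,1+\varepsilon]$.*

*(i) If all central values are 1, no linear relaxation of size at most $\exp(n^c)$ has guarantee $1+\varepsilon^2-\eta$.*

*(ii) If all central values are $1-\varepsilon^2$, no linear relaxation of size at most $\exp(n^c)$ has guarantee $1/(1-\varepsilon^2)-\eta$.*

*Proof* Start with one attack node, one population node and $x=(1)$. The constant sums fix both variables at their central values. In case (i), $p_1=p_2=1/2$, so $\operatorname{opt}=1$ and $\operatorname{mc}=1+\varepsilon^2$. In case (ii), $p_1=p_2=(1-\varepsilon)/2$, so $\operatorname{opt}=(1-\varepsilon^2)^2$ and $\operatorname{mc}=1-\varepsilon^2$. The replicas are 0-1 matrices. Apply Theorem 1 with a sufficiently small error. □

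Both guarantees of Lemma 1 are attained with $O(n^2)$ inequalities, so both thresholds are exact. Theorem 1 allows any linear constraints on the averages. It therefore applies as well to known totals for a fixed number of districts, and to budgets on upward deviations in the style of Bertsimas and Sim [3].

## 4 Semidefinite Relaxations

In this section all intervals are proportional.

### 4.1 Lower Bound

We use two published results. First, suppose that a semidefinite relaxation of size $K$ has bound at most $z$ on a family of objectives. Then the matrix with entries $z$ minus the objective value, indexed by objectives and scenarios, has positive semidefinite rank at most $K+1$ ([6]; see also [20, Theorem 2.4]).

The second is due to Pelleriti and Pokutta [20, Example 1.2 and Corollary 3.6]. Take two finite indexed families of strings in $\{\pm1\}^m$. Suppose that a uniformly chosen member of either family is uniform on every set of at most $2k$ coordinates, where $k\ge1$. Let $\theta\in(0,1]$, and let $d_H$ denote Hamming distance. If the matrix $M$ with entries $d_H(u,v)/m-\theta$ is nonnegative, then
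$$(\operatorname{rank}_{\rm psd}M)^2\ge c_1\theta\exp(c_2k\theta^{3/2})\tag{7}$$
for absolute constants $c_1,c_2>0$.

As in Feige's reductions to bisection problems [11], we use the incidence structure of random constraints to make the constant sums effective.

**Theorem 2** *Fix $\varepsilon\in(0,1)$ and $\eta>0$. There are $c>0$ and an integer $n_0$ such that the following holds for all sufficiently large multiples $n$ of $n_0$. With unit central values on $n$ attack nodes and $n$ population nodes, no semidefinite relaxation of size at most $e^{cn}$ has guarantee $1+\varepsilon^2/(8+3\varepsilon^2)-\eta$.*

*Proof* Call this guarantee $\varrho$. We may assume $\varrho\ge1$. Since $\varrho<(1+\frac12\varepsilon^2)/(1+\frac38\varepsilon^2)$, there are $\zeta,\theta\in(0,1)$ with
$$\varrho\,\big(1+\tfrac38\varepsilon^2+2\zeta\big)\le1+\varepsilon^2\big(\tfrac12-\tfrac\theta4\big).\tag{8}$$
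Let $d=\lceil16/\zeta^2\rceil$, $m=dN$ and $n=8dN$. For each $j\in[m]$, independently draw distinct uniform indices $v_{j1},\dots,v_{j4}\in[N]$ and a uniform sign $b_j$.

Create $4d$ population nodes for each *literal* $(v,s)\in[N]\times\{\pm1\}$. Create an attack node $(j,a)$ for each $j\in[m]$ and $a\in\{\pm1\}^3$, and put $a_4=-b_ja_1a_2a_3$. In the matrix $x(b)$, this node reaches all nodes of the four literals $(v_{jk},a_k)$. Throughout, we divide objective values by $16dn$, the number of ones.

*The optimum.* Write $\alpha=1+\varepsilon f$, and let $1+\varepsilon g(v,s)$ be the mean population of the nodes of $(v,s)$. Let $S(j,a)$ be the mean of $g$ over the four literals of $(j,a)$. Since $f$ has mean zero and $|f|\le1$, the objective is at most
$$1+\operatorname*{mean}_{j,a}\big(\varepsilon S+\varepsilon^2|S|\big).$$
This is convex in $g$, so it is largest at a balanced $\pm1$ vector.

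Fix such a vector. For a random constraint and uniform $a$, the four values of $g$ are within $O(1/N)$ in total variation of four independent uniform signs. For independent signs, $\mathbb ES=0$ and $\mathbb E|S|=3/8$. The contributions of the $m$ constraints are independent and lie in $[-2,2]$. By Hoeffding's inequality, their mean exceeds its expectation by $\zeta$ with probability at most $e^{-2N}$. There are at most $4^N$ vectors $g$. With probability $1-o(1)$, therefore,
$$\operatorname{opt}(x(b))\le1+\tfrac38\varepsilon^2+2\zeta. \tag{9}$$

*Independence.* For $y\in\{\pm1\}^N$, put $\chi(y)_j=\prod_{k=1}^4y_{v_{jk}}$. If $k$ constraints use every index an even number of times, their $4k$ positions can be paired so that paired indices agree. For a given set of $k$ constraints this has probability at most $2^k(4k/N)^{2k}$, where the factor $2^k$ allows for conditioning on distinct indices.

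The expected number of such sets is thus at most $(32edk/N)^k$. The sum over $1\le k\le N/(64ed)$ is $O(1/N)$. We can therefore fix an outcome that satisfies (9) and has no such set. For uniform $y$, the string $\chi(y)$ is then uniform on every set of at most $N/(64ed)$ coordinates. So is the coordinatewise product $b\chi(y)$.

*The slack matrix.* Our objectives are the matrices $x(b')$ with $b'=b\chi(y')$. Each is obtained from $x(b)$ by renaming $(v,s)$ as $(v,sy'_v)$ and multiplying each $a_k$ by $y'_{v_{jk}}$. So each satisfies (9).

For each $y$, define a scenario by $g(v,s)=sy_v$ and
$$f(j,a)=\tfrac12(z_1+z_2+z_3-z_1z_2z_3),\qquad z_k=a_ky_{v_{jk}}.$$
Thus $f$ is the majority of three signs. The scenario satisfies both constant sums and does not depend on $b'$.

In $x(b')$, the fourth literal has value $z_4=-b'_j\chi(y)_jz_1z_2z_3$. Average over $a$. The mean of $fz_k$ is $1/2$ for $k\le3$, and the mean of $fz_4$ is $b'_j\chi(y)_j/2$. The means of $f$ and of each $z_k$ vanish. Hence the objective value is
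$$1+\varepsilon^2\Big(\frac12-\frac{d_H(b',\chi(y))}{4m}\Big).$$

A relaxation with guarantee $\varrho$ bounds all these objectives by the right side of (8). The resulting slack matrix is nonnegative, and its entries are $\frac14\varepsilon^2\big(d_H(b',\chi(y))/m-\theta\big)$. By (7), its positive semidefinite rank is $e^{\Omega(N)}$. □

### 4.2 Upper Bound

We now show that Corollary 1(i) does not extend to SDPs. We adapt the conditioning method of Barak, Raghavendra and Steurer [1] and Raghavendra and Tan [21] to continuous variables with arbitrary weights.

**Theorem 3** *Let $\varepsilon\in(0,1)$. For proportional intervals around any central values on $n$ nodes, there is a semidefinite relaxation of size $n^{O(\varepsilon^{-4})}$ with guarantee $1+\frac58\varepsilon^2$.*

*Proof* We may assume that $\hat\alpha$ and $\hat\delta$ are nonzero. Let $a$ and $b$ be these vectors scaled to sum to 1, viewed as distributions on $A\cup P$. Write $\alpha_i=\hat\alpha_i(1+\varepsilon f_i)$ and $\delta_j=\hat\delta_j(1+\varepsilon f_j)$. The constraints become $|f_i|\le1$ and $a\cdot f=b\cdot f=0$.

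Let $k=\lceil(1200/\varepsilon)^4\rceil$. The variable of the SDP is a linear functional $\Lambda$ on polynomials in $f$ of degree at most $k+2$, with $\Lambda(1)=1$. For every product $\Pi$ of at most $k$ factors of the form $1\pm f_i$, we require
$$\Lambda(\Pi h^2)\ge0\ \text{ for all affine }h,\qquad \Lambda(\Pi(1-f_i^2))\ge0\ \text{ for all }i,\qquad\Lambda(\Pi\,a\cdot f)=\Lambda(\Pi\,b\cdot f)=0 .$$
The objective is $\Lambda(\alpha^{\mathsf T}x\delta)$. Evaluation at a scenario is feasible, and the size is $n^{O(k)}$. We round an arbitrary feasible $\Lambda$ to a scenario.

*Conditioning.* When $\Lambda(\Pi)>0$, the functional $\Lambda(\Pi\,\cdot)/\Lambda(\Pi)$ has means $m_i$ and a covariance matrix $V\succeq0$ with $V_{ii}\le1-m_i^2$. When $\Lambda(\Pi)=0$, the constraints force $\Lambda(\Pi\,\cdot)$ to vanish on quadratics.

Start with $\Pi=1$. In each step, draw $i$ from $\nu=(a+b)/2$, and multiply $\Pi$ by $1\pm f_i$ with probability $(1\pm m_i)/2$. This preserves all moments of degree at most two in expectation. It changes $m_j$ by $\pm V_{ij}/(1\pm m_i)$, so it raises the expectation of $m_j^2$ by at least $V_{ij}^2$. Since $\sum\nu_jm_j^2\in[0,1]$, we can stop after a fixed number of steps, less than $k$, at which
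$$\mathbb E\sum_{i,j}\nu_i\nu_jV_{ij}^2\le1/k. \tag{10}$$

*Rounding.* Put $s_i=\sqrt{1-m_i^2}$ and $u_i=1-|m_i|$, so that $u_i\le s_i$. Put $\rho_{ij}=V_{ij}/(s_is_j)$, with $0/0=0$. Let $g$ be a centered Gaussian vector with covariance $V$. Let $g'_i$ be independent centered Gaussians with variances $s_i^2-V_{ii}$. Define
$$F_i=m_i+u_i\,\mathbb E[\operatorname{sign}(g_i+g_i')\mid g]\in[-1,1].$$
Then $F_i$ has mean $m_i$. The Gaussian sign formula, applied with two independent copies of $g'$, gives
$$\operatorname{Cov}(F_i,F_j)=u_iu_j\,\tfrac2\pi\arcsin\rho_{ij}$$
for all $i,j$, including $i=j$.

In particular $|\operatorname{Cov}(F_i,F_j)|\le|V_{ij}|$, so rounding loses nothing when $V_{ij}\le0$. Suppose $V_{ij}>0$, and put $u=\sqrt{u_iu_j}$. Then $s_is_j=u\sqrt{(2-u_i)(2-u_j)}\le u(2-u)$. Since $\arcsin\rho_{ij}\ge\rho_{ij}$,
$$V_{ij}-\operatorname{Cov}(F_i,F_j)\le\rho_{ij}\Big(2u-\big(1+\tfrac2\pi\big)u^2\Big)\le\frac{\pi}{\pi+2}.$$
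Let $W=\hat\alpha^{\mathsf T}x\hat\delta$. The expected objective value at $F$ is therefore at least the value of $\Lambda$ minus $\frac\pi{\pi+2}\varepsilon^2W$.

*Restoring the sums.* Given $\Pi$, the imbalance $e_A=a\cdot F$ has mean zero. By (10),
$$\mathbb Ee_A^2\le4\,\mathbb E\sum_{i,j}\nu_i\nu_j|V_{ij}|\le4k^{-1/2}.$$
The same holds for $e_P=b\cdot F$. Replace $F_i$ by $(F_i-e_A)/(1+|e_A|)$ for $i\in A$, and do likewise on $P$. The result is a scenario.

Each coordinate moves by at most twice the imbalance on its side. So the objective falls by at most $4\varepsilon W(|e_A|+|e_P|)$, whose expectation is at most $16\varepsilon k^{-1/4}W\le\varepsilon^2W/75$. The theorem follows because $\frac\pi{\pi+2}+\frac1{75}<\frac58$ and $W\le\operatorname{opt}(x)$. □

## 5 Discussion

For each fixed $\varepsilon$, the guarantee $1+\varepsilon^2$ is the best that linear relaxations of size $\exp(n^{o(1)})$ can offer on all networks. Theorem 1 explains why. McCormick's inequalities describe each pair of parameters correctly, and after replication a small LP cannot detect that these pairwise descriptions are incompatible with the constant sums. A semidefinite relaxation detects part of the incompatibility, but its error remains of order $\varepsilon^2$ until its size is exponential in $n$.

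Our lower bounds concern the worst placement for a relaxation fixed in advance. They do not restrict methods that generate new cuts for each placement, or MILPs that are not obtained by dualizing a relaxation. Our network is also far from planar and carries many sensors. The results are thus consistent with the small gaps that Carr et al. observed on two real networks.

The exact semidefinite threshold remains open. As $\varepsilon\to0$, Theorems 2 and 3 place the best coefficient of $\varepsilon^2$ at polynomial size between $1/8$ and $5/8$. The SDP of Theorem 3 is too large for practical use, and it would be useful to know what coefficient an SDP of quadratic size can guarantee.
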